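# The Exact Exponential Rate of Joint Stabilization and Regret Minimization in Over-Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to control a linear system with $n$ states and $d$ actuators, without an initial stabilizing gain, causes an exponentially large transient. Chekan, Azizzadenesheli and Langbort bounded the transient state by $O((n+d_i)^{n+d_i})$ by exploring with a subset of $d_i$ actuators. We show that if the open loop grows at rate at most $a$, the state can be kept below $\mathrm{poly}(d)\,a^{n+o(n)}$, with regret $\tilde O\big((n+d)\sqrt{nT}+\mathrm{poly}(d)\,a^{2n+o(n)}\big)$. Both system matrices are unknown, and the plant need only be stabilizable. We also prove that the rate $a^n$ is optimal, both for $d\ge n$ and when $d$ is any fixed fraction of $n$.

## 1. Introduction

In online linear quadratic (LQ) control, a learner operates an unknown plant for $T$ steps and is compared with the optimal controller. Given a stabilizing gain, its regret is of order $\sqrt T$, with polynomial dependence on the dimensions. Without one, the state may grow exponentially before a stabilizing gain is found.

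Table 1 lists the known bounds. Chen and Hazan (2021) proved that a term $2^{\Omega(n)}$ is unavoidable. The general upper bounds have an extra logarithm in the exponent, and their exponents also count the actuators. Chekan, Azizzadenesheli and Langbort (2021) reduced this count from $d$ to $d_i$ by exploring in an *actuating mode*, that is, a subset of the actuators about which side information is available.

**Table 1.** Regret bounds, omitting logarithmic factors and fixed norm bounds.

| Work | Regret | Initial stabilizing gain |
|---|---|---|
| Abbasi-Yadkori and Szepesvári (2011) | $(n+d)^{O(n+d)}\sqrt T$ | Not needed |
| Simchowitz and Foster (2020) | $d\sqrt{nT}+\mathrm{poly}(n,d)$ | Needed |
| Chen and Hazan (2021) | $2^{O(\mathcal L\log \mathcal L)}+\mathrm{poly}\cdot\sqrt T$, with $\mathcal L\ge n+d$ | Not needed |
| Lale et al. (2022) | $(n+d)^{O(n+d)}+\mathrm{poly}(n,d)\sqrt T$ | Not needed |
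| Chekan et al. (2021) | $(n+d_i)^{O(n+d_i)}+\mathrm{poly}(n,d)\sqrt T$ | Not needed |
| **This paper** | $\mathrm{poly}(d)\,a^{2n+o(n)}+(n+d)\sqrt{nT}$ | Not needed |

We determine the exponential rate, including its constant. For the state, the base is the open-loop growth rate and the exponent is $n$. The number of actuators contributes only a polynomial factor. The conditioning of the plant affects only the $o(n)$ term, even when it grows polynomially with $n$.

The obstacle is that identifying the plant takes at least $n+d$ samples, while we can afford only $n+o(n)$ steps of open-loop growth. A physical mode does not always help: if $A_*=aI$, every stabilizing mode has at least $n$ actuators. We instead build a *virtual mode* from a small random feedback and about $n^{3/4}$ random mixtures of the actuators. We prove that this mode is stabilizable at subexponential cost, and that $n+o(n)$ noisy samples bring its growth rate close to one. Cheaper stages then finish the stabilization, after which we switch to full actuation.

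Several ideas come from earlier work.

- Heymann (1968) showed that feedback makes a controllable plant controllable from one input. Lemma 1 is a quantitative, randomized form of this fact. Faradonbeh et al. (2019) used random feedback to remove unstable multiplicities before identification.
- Stabilization can require less data than identification (van Waarde et al., 2020; Werner and Peherstorfer, 2022). Peregudin and Dinh (2026) show that a trajectory from rest whose states have rank $n$ suffices if the noise is small enough. We need a quantitative noise tolerance at nearly this length.
- Exponentially growing probes were used by Chen and Hazan (2021). Our gradual reduction of the growth rate is related to discount annealing (Perdomo et al., 2021). The last phase is certainty equivalence (Mania et al., 2019; Simchowitz and Foster, 2020).

For an unknown invertible input matrix, Chen et al. (2021) obtain an $\ell_2$-gain $n^{O(n)}$ under fixed norm bounds. Hu et al. (2022) and Zhang et al. (2024) obtain smaller transients for plants with few unstable eigenvalues and spectral gaps. We assume no such structure.

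Section 2 states the problem. Section 3 gives the algorithms and theorems, and Section 4 concludes. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2. Assumptions and Problem Formulation

The plant and its cost are
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad x_0=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
The matrices $A_*\in\mathbb R^{n\times n}$ and $B_*\in\mathbb R^{n\times d}$ are unknown. The cost matrices are known and scaled so that $Q,R\succeq I$. Each random draw of the controller is independent of everything that precedes it.

**Assumption 1.** The process is adapted to a filtration $(\mathcal F_t)$ with $\mathbb E[\omega_{t+1}\omega_{t+1}^\top\mid\mathcal F_t]=I$. Given $\mathcal F_t$, each coordinate of $\omega_{t+1}$ is centered and $\sigma_\omega$-sub-Gaussian.

Let $P_*$ be the Riccati solution, $K_*$ the optimal gain, and $J_*=\operatorname{tr}P_*$. The regret is $\mathcal R_T=\sum_{t=1}^T(c_t-J_*)$.

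**Assumption 2 (side information).** The pair $(A_*,B_*)$ is stabilizable. Numbers $\kappa\ge3$ and $a\in[1,\kappa]$ are known such that
$$\|A_*\|,\ \|B_*\|,\ \|P_*\|,\ \|Q\|,\ \|R\|,\ \sigma_\omega\le\kappa,\qquad \|A_*^t\|\le\kappa a^t\quad(t\ge0).$$

Any $a\in[1,\kappa]$ with $a\ge\|A_*\|$ is admissible. After rescaling, the assumptions of Chekan et al. (2021) imply ours. We do not need controllability, a contractive closed loop, or information about individual modes.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Put $\mu=1/(16\kappa)$, $\Gamma_0=64\kappa$ and $M_*=A_*+B_*K_*$. The identity $P_*=Q+K_*^\top RK_*+M_*^\top P_*M_*$ gives $\|K_*\|\le\sqrt\kappa$ and $\|P_*^{1/2}M_*P_*^{-1/2}\|\le1-1/(2\kappa)$. Hence
$$\|M-M_*\|\le\tfrac14\kappa^{-3/2}\quad\Longrightarrow\quad\|M^t\|\le\sqrt\kappa\,e^{-4\mu t}.\tag{1}$$

Let $\mathcal S_p(\Gamma)$ be the compact set of triples $(A,B,K)$ with $n$ states and $p$ inputs such that
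$$\|[A\ B]\|\le\Gamma,\qquad\|K\|\le\Gamma,\qquad\|(A+BK)^t\|\le\Gamma e^{-2\mu t}\quad(t\ge0).$$
By (1), $(A_*,B_*,K_*)\in\mathcal S_d(\Gamma_0)$.

For $\delta\in(0,1/2)$, define
$$\Lambda=\log(\kappa n)+n^{-1/4}\sqrt{\log(1/\delta)},\qquad \mathcal E=n^{3/4}\Lambda=n^{3/4}\log(\kappa n)+\sqrt{n\log(1/\delta)}.$$

## 3. Overview of Proposed Strategy

Algorithm 1 finds a stabilizing gain. Algorithm 2 uses it to minimize regret.

### 3.1 Main steps of Algorithm 1

**The virtual mode.** Given $F\in\mathbb R^{d\times n}$ and $G\in\mathbb R^{d\times m}$, the substitution $u_t=Fx_t+Gv_t$ produces a plant with input $v_t\in\mathbb R^m$ and matrices
$$A_v=A_*+B_*F,\qquad B_v=B_*G.$$
The algorithm uses the parameters
$$L=\lceil n^{1/4}\rceil,\quad s=\lceil\sqrt n\,\Lambda\rceil,\quad m=Ls+\lceil n^{3/4}\rceil,\quad\beta=4mLe^\Lambda,$$
$$\Gamma_v=\beta^{C_0L},\quad\ell=\log\Gamma_v,\quad h=\lceil C_1\sqrt n\,\ell\rceil,\quad h'=h+\lceil C_1\log d\rceil,$$
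where $C_0$ and $C_1$ are absolute constants fixed in Section 5.

**One stage.** Let $W$ be a bound on the disturbances. Within a stage, time is counted from zero, and $u_t$ denotes the input of the plant being operated, virtual or physical.

> **Procedure** $\mathrm{Stage}(K,\gamma,N)$, for a plant with $p$ inputs and settings $(h,\Gamma,\bar\Gamma)$.
>
> 1. Set $X=\|x_0\|+W$ and $\sigma=3\sqrt N\,\bar\Gamma^2e^hX$.
> 2. For $t=0,\dots,N-1$, apply $u_t=Kx_t+\sigma\gamma^t\nu_t$, with independent $\nu_t\sim\mathcal N(0,I_p)$.
> 3. Return the gain $\hat K$ of a measurably chosen triple $(\hat A,\hat B,\hat K)\in\mathcal S_p(\Gamma)$ that minimizes $\sum_{t<N}\gamma^{-2t}\|x_{t+1}-\hat Ax_t-\hat Bu_t\|^2$.

> **Algorithm 1 (virtual-mode exploration).**
>
> 1. Draw $F,G$ with independent $\mathcal N(0,\beta^{-18})$ entries. Steps 2 and 3 operate the virtual mode, with settings $(h,\Gamma_v,\Gamma_v^{12})$.
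> 2. *Fast stage.* Put $\gamma_1=ae^{2/n}$ and $\alpha_1=h/(n+4h)$. Set $K\leftarrow\mathrm{Stage}(0,\gamma_1,n+6h)$ and
> $$g\leftarrow g_1:=\frac{20\ell}{\alpha_1h}\Big(\mu+\log\frac{3e\gamma_1}{\alpha_1}\Big).$$
> 3. *Slow stages.* While $g>\mu/2$, set $K\leftarrow\mathrm{Stage}\big(K,e^g,2\lceil\max\{4(n+2h),h/g\}\rceil\big)$ and then $g\leftarrow g/2$.
> 4. *Full actuation.* Operate the physical plant with settings $(h',\Gamma_0,d\,\Gamma_v^{12})$. Return $K_0=\mathrm{Stage}\big(F+GK,1,2\lceil(n+d+2h')/\mu\rceil\big)$.

**Theorem 1 (state bound).** Suppose that Assumption 2 holds and $\|\omega_t\|\le W$. The disturbances may otherwise be chosen adversarially from the past. Algorithm 1 runs for at most $C\kappa(n+d+\mathcal E)$ steps. With probability at least $1-\delta/2$, throughout the run,
$$\|x_t\|+\|u_t\|\le\bar X:=W\,d^{C}\,a^{n}\,\kappa^{C\mathcal E},\tag{2}$$
and the output satisfies $\|K_0\|\le\Gamma_0$ and $\|(A_*+B_*K_0)^t\|\le\Gamma_0^{11}e^{-\mu t/2}$ for all $t\ge0$.

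### 3.2 Main steps of Algorithm 2

Put $\iota=\log(\kappa ndT/\delta)$, and run Algorithm 1 with $W=\kappa\sqrt{2n\log(16n(T+1)/\delta)}$. Then continue as follows until time $T$. Here $C_2$ is a large absolute constant.

> **Algorithm 2 (settle, explore, commit).**
>
> 1. Apply $u_t=K_0x_t$ for $\lceil(2/\mu)\log\bar X\rceil$ steps.
> 2. For $T_2=\lceil\sqrt{nT}+(\kappa(n+d)\iota)^{C_2}\rceil$ steps, apply $u_t=K_0x_t+\nu_t$, with $\nu_t$ uniform on $\{\pm1\}^d$. Regress $x_{t+1}$ on $(x_t,\nu_t)$ by least squares to obtain $[\hat M\ \hat B]$.
> 3. Apply the LQ-optimal gain of $(\hat M-\hat BK_0,\hat B)$, or $K_0$ if that gain is undefined.

### 3.3 Optimality of the rate

Define $\kappa_0=2+a^2$ if $d\ge n$, and $\kappa_0=(2an)^{Cn/d}$ if $d<n$.

**Theorem 2 (lower bound).** Let $n\ge2$, $a\ge1$, $Q=I$ and $R=I$, and let the noise be i.i.d. standard Gaussian. For every randomized policy there is a stabilizable plant with $\|A_*\|\le a$, $\|B_*\|\le1$ and $\|P_*\|\le\kappa_0$ on which
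$$\Pr\big(\|x_{n-1}\|\ge a^{n-2}/11\big)\ge1/2.$$

### 3.4 Regret bound

**Theorem 3 (regret).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithms 1 and 2 achieve
$$\mathcal R_T\le\kappa^C\iota^2(n+d)\sqrt{nT}+(d\iota)^C\,a^{2n}\,\kappa^{C\mathcal E}.$$
On the same event, (2) holds for all $t\le T$, with a larger $C$.

**Corollary (exact rate).** Fix $a>1$. Let $n\to\infty$ with $T\ge n$, $\log(dT)=o(n)$, $\kappa\ge\kappa_0$ and $\log\kappa=o(n^{1/8})$. Consider the bounds that a policy can guarantee with probability $3/4$ on all problems satisfying Assumptions 1 and 2. The best such bound on $\max_{t\le T}\|x_t\|$ is $a^{n+o(n)}$, and the best such bound on $\mathcal R_T$ is $a^{2n+o(n)}$.

*Proof.* For $\delta=1/4$ we have $\mathcal E\log\kappa=o(n)$, so Theorem 3 gives the upper bounds. The lower bounds follow from Theorem 2 and $\mathcal R_T\ge\|x_{n-1}\|^2-Tn\kappa$. ∎

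The corollary covers $d\ge n$ with a fixed $\kappa$. For each fixed $\varepsilon>0$, it also covers $d\ge\varepsilon n$ with $\kappa$ polynomial in $n$. In this range the number of actuators has no effect on the worst-case exponential rate.

## 4. Conclusion

For over-actuated plants with growth bound $a$, learning to stabilize costs $a^{n+o(n)}$ in the state and $a^{2n+o(n)}$ in regret. Exploring in a random virtual mode and then switching to full actuation attains both rates.

Some questions remain.

- The model fit in each stage is nonconvex, as is the optimistic step of Chekan et al. We make no claim of polynomial running time.
- The corollary needs $d$ to be larger than about $n^{7/8}$. We do not claim optimality for fewer actuators, or for the $o(n)$ term.
- For fixed $n$ and $\kappa$, our transient depends on $\delta$ as $\exp(O(\sqrt{\log(1/\delta)}))$, which is subpolynomial but not polylogarithmic.
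- Our $\sqrt T$ term has the dimension dependence of Simchowitz and Foster (2020) when $d\ge n$. For $d\ll n$ and Gaussian noise, their algorithm is the better continuation from $K_0$.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbasi-Yadkori, Y. and Szepesvári, C. (2011). Regret bounds for the adaptive control of linear quadratic systems. *COLT*.
- Chekan, J.A., Azizzadenesheli, K., and Langbort, C. (2021). Joint stabilization and regret minimization through switching in over-actuated systems. arXiv:2105.14709.
- Chen, X., Ghai, U., Hazan, E., and Megretski, A. (2021). Robust online control with model misspecification. arXiv:2107.07732.
- Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. *COLT*.
- Faradonbeh, M.K.S., Tewari, A., and Michailidis, G. (2019). Finite-time adaptive stabilization of linear systems. *IEEE Trans. Automatic Control*, 64(8).
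- Heymann, M. (1968). Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automatic Control*, 13(6).
- Hu, Y., Wierman, A., and Qu, G. (2022). On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.
- Lale, S., Azizzadenesheli, K., Hassibi, B., and Anandkumar, A. (2022). Reinforcement learning with fast stabilization in linear dynamical systems. *AISTATS*.
- Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS*.
- Perdomo, J.C., Umenberger, J., and Simchowitz, M. (2021). Stabilizing dynamical systems via policy gradient methods. arXiv:2110.06418.
- Peregudin, A. and Dinh, N.T. (2026). Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187.
- Simchowitz, M. and Foster, D.J. (2020). Naive exploration is optimal for online LQR. *ICML*.
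- van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Automatic Control*, 65(11).
- Werner, S.W.R. and Peherstorfer, B. (2022). On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.
- Zhang, Z., Nakahira, Y., and Qu, G. (2024). Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234.

## 5. Analysis

### 5.1 Stabilization via Algorithm 1 (proof of Theorem 1)

We use two lemmas, both proved in Section 6.

**Lemma 1 (virtual mode).** Let $(A_*,B_*)$ be stabilizable, with $\|A_*\|,\|B_*\|,\|P_*\|\le\kappa$. Let $m,L,s$ be any positive integers with $L(m-L(s-1))>n$, and let $\beta\ge\kappa nmL$. Draw $F,G$ with independent $\mathcal N(0,\beta^{-18})$ entries. With probability at least $1-\beta^{-s}$,
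$$\|B_*[F\ G]\|\le\beta^{-5},\qquad\|[F\ G]\|\le\sqrt d,$$
and $(A_v,B_v,K^\circ)\in\mathcal S_m(\beta^{C_0L})$ for some $K^\circ$. Here $C_0\ge5$ is an absolute constant.

**Lemma 2 (one stage).** Run a stage on a plant $(A,B)$ such that $(A,B,K^\circ)\in\mathcal S_p(\Gamma)$ for some $K^\circ$, with disturbances bounded by $W$. Suppose that $\Gamma_0\le\Gamma\le\bar\Gamma$, $\gamma\ge1$, and
$$\|K\|\le\bar\Gamma,\qquad\sum_{t\ge0}\gamma^{-t}\|(A+BK)^t\|\le\bar\Gamma.\tag{3}$$
Suppose also that an integer $H\in[1,N)$ and numbers $\alpha\in(0,1)$ and $0<r<\rho:=e^{-2h/H}$ satisfy
$$\frac{\rho+r}{\rho-r}\cdot\frac{n+p+h}{N-H}\le1-\alpha,\qquad\alpha h\ge22\log(\bar\Gamma N).\tag{4}$$
Given the past, the following hold with probability at least $1-2e^{-h^2/2}$.

(a) All states and inputs of the stage, including $x_N$, have norm at most $\gamma^Ne^{2h}X-W$.

(b) For all $t\ge0$,
$$\|(A+B\hat K)^t\|\le\Gamma^{11}e^{(\hat g-\mu)t},\qquad\text{where }\ \hat g=\frac{20\log\Gamma}{\alpha h}\Big(\mu+\log\frac\gamma r\Big).$$

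*Proof of Theorem 1.* Constants in $O(\cdot)$ below do not depend on $C_1$, which is taken sufficiently large.

The parameters of Section 3.1 satisfy the hypotheses of Lemma 1. Since $s\Lambda\ge\log(1/\delta)$, its conclusions fail with probability at most $\delta/4$. Assume that they hold. We have $n^{1/4}\Lambda\le\ell=O(n^{1/4}\Lambda)$ and $m\le h$. Also,
$$\frac{h^2}{n+4h}\ge\min\Big\{\frac{h^2}{2n},\frac h8\Big\}\ge\frac{C_1\ell}8.\tag{5}$$
Each virtual stage has $N=O(\kappa(n+h))$, so $\log(\bar\Gamma N)=O(\ell+\log C_1)$. By (5), the second condition in (4) holds in these stages whenever $\alpha\ge\alpha_1$.

*Fast stage.* Expanding the power of $A_*+B_*F$ gives
$$\|A_v^t\|\le\kappa(a+\kappa\beta^{-5})^t\le\kappa(ae^{1/n})^t.$$
Thus (3) holds with $K=0$ and $\gamma=\gamma_1$. Take $H=2h$, $\alpha=\alpha_1$ and $r=\alpha/(3e)$. Then $\rho=1/e$, and the left side of the first condition in (4) is at most
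$$\frac{1+\alpha/3}{1-\alpha/3}\cdot\frac{n+2h}{n+4h}\le(1+\alpha)(1-2\alpha)\le1-\alpha.$$
Lemma 2 yields the following bound with $g=g_1$:
$$\|(A_v+B_vK)^t\|\le\Gamma_v^{11}e^{(g-\mu)t}.\tag{6}$$
The stage multiplies $X$ by at most $\gamma_1^{n+6h}e^{2h}=a^n\kappa^{O(h)}$. Moreover,
$$g_1(n+h)=O\big(\ell\log(\kappa n)(1+n^2/h^2)\big)=O(h\log\kappa).\tag{7}$$
For the last equality, $h\ge\sqrt n\,\ell$ gives $\ell\log(\kappa n)=O(h\log\kappa)$, and also
$$\ell\log(\kappa n)\,n^2/h^2\le n\log(\kappa n)/\ell\le n^{3/4}\le h.$$

*Slow stages.* Suppose that (6) holds with $g>\mu/2$. Then (3) holds with $\gamma=e^g$. Take
$$H=N/2,\qquad\tau=(n+2h)/H\le1/4,\qquad r=\rho e^{-8\tau},\qquad\alpha=1/2.$$
The first condition in (4) follows from $\tau\coth(4\tau)\le\tau+1/4\le1/2$. Since $\log(1/r)\le9\tau$ and $H\ge h/g$,
$$\mu+\log(\gamma/r)\le3g+9\tau\le12g(n+2h)/h.$$
By (5), $\hat g\le480\,g\,\ell(n+2h)/h^2\le g/2$. Hence (6) is preserved when $g$ is halved.

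By (7), $g_1=O(\log\kappa)$, so there are $O(\log\kappa)$ slow stages. Each multiplies $X$ by at most $e^{gN+2h}=e^{O(g(n+h)+h)}$. Summing the geometric series in $g$ and using (7), their total factor is $\kappa^{O(h)}$. Their total length is $O(\kappa(n+h))$.

*Full actuation.* Now (6) holds with $g\le\mu/2$. Therefore $F+GK$ satisfies (3) on the physical plant, with $\gamma=1$ and $\bar\Gamma=d\,\Gamma_v^{12}$. Choose $H,r,\alpha$ as in the slow stages, with $\tau=(n+d+2h')/H\le\mu$. Both conditions in (4) hold for $h'$, because $\log(\bar\Gamma N)=O(\ell+\log d+\log C_1)$. Lemma 2 gives
$$\hat g\le400\,\mu\log\Gamma_0/h'\le\mu/2,$$
which proves the claims about $K_0$. This stage multiplies $X$ by at most $e^{2h'}$.

Initially $X=W$. In the virtual mode, the physical input has norm at most $\sqrt d\,\|(x_t,v_t)\|$. Multiplying the factors above and using $h=O(C_1\mathcal E)$ proves (2). Adding the stage lengths proves the duration bound. Finally, $h^2\ge C_1^2(\log^2\kappa+\log(1/\delta))$, so the $O(\log\kappa)$ stages together fail with probability at most $\delta/4$. ∎

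### 5.2 Lower bound (proof of Theorem 2)

*Case $d\ge n$.* For any $b>0$, take $A_*=bI$ and $B_*=OB_0$, where $B_0=[I_n\ 0]$ and $O$ is a Haar orthogonal matrix. The gain $-bB_*^\top$ shows that $\|P_*\|\le1+b^2$.

Condition on the noise and on the policy's random seed. Choose orthonormal vectors $f_1,\dots,f_n$ successively, by a fixed rule, so that
$$B_0u_t\in\operatorname{span}(f_1,\dots,f_{t+1})\qquad(0\le t\le n-2).$$
The states up to time $t$ are determined by $Of_1,\dots,Of_t$, and hence so is $f_{t+1}$. Given these images, $Of_{t+1}$ is uniform on the unit sphere of their orthogonal complement. Thus $Of_n$ is uniform on the sphere, and is independent of the noise.

This vector is orthogonal to $B_*u_0,\dots,B_*u_{n-2}$. Consequently
$$\langle Of_n,x_{n-1}\rangle=\sum_{t=1}^{n-1}b^{n-1-t}\langle Of_n,\omega_t\rangle$$
is a centered Gaussian with variance at least $b^{2(n-2)}$. It follows that
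$$\Pr\big(\|x_{n-1}\|\ge b^{n-2}/4\big)\ge0.8.\tag{8}$$
Take $b=a$ and fix an $O$ for which (8) holds.

*Case $d<n$.* Start from the random $n$-input plant $(bI,O)$ with $b=a(1-1/n)$. Apply Lemma 1 to it with
$$\kappa=2+a^2,\quad m=d,\quad s=1,\quad L=\lfloor n/d\rfloor+1,\quad\beta=\kappa ndL\ge12.$$
With probability at least $11/12$, the resulting $d$-input plant has $\|A_v\|\le a$ and $\|B_v\|\le1$, and its Riccati solution has norm at most $\beta^{O(L)}\le\kappa_0$.

A policy for $(A_v,B_v)$ defines a randomized policy for $(bI,O)$ through $u_t=Fx_t+Gv_t$, with the same states. So (8) applies. Since $b^{n-2}\ge a^{n-2}/e$, with probability at least $0.8-1/12>1/2$ the plant is admissible and $\|x_{n-1}\|\ge a^{n-2}/11$. Averaging gives one admissible plant with the required property. ∎

### 5.3 Regret bound analysis (proof of Theorem 3)

We use three known results.

**(F1)** Bernstein's inequality: a sum of $N$ martingale differences with conditional subexponential norm at most $b$ has absolute value at most $Cb\sqrt N\log(2/\delta')$, with probability at least $1-\delta'$.

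**(F2)** If $b_t$ is adapted and $\xi_{t+1}$ is conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\delta'$,
$$\Big(\sum b_t\xi_{t+1}\Big)^2\le2\sigma^2v\log(\sqrt v/\delta'),\qquad v=1+\sum b_t^2$$
(Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1).

**(F3)** Suppose that $\|\hat A-A_*\|_F,\|\hat B-B_*\|_F\le\epsilon\le1/(54\|P_*\|^5)$. Then the optimal gain $\hat K$ of $(\hat A,\hat B)$ stabilizes the true plant, and its average cost satisfies $J(\hat K)-J_*\le142\|P_*\|^8\epsilon^2$ (Simchowitz and Foster, 2020, Theorem 3). Their normalization $R=I$ is obtained by replacing $B$ with $BR^{-1/2}$, which does not increase $\epsilon$.

With probability at least $1-\delta/8$, we have $\|\omega_t\|\le W$ for all $t\le T+1$. Apply Theorem 1 to the disturbances truncated at $W$, and work on both good events. In (F1), predictable factors are set to zero whenever they exceed the bounds stated below. This changes nothing on these events. With $q=n+d$, we use (F1) and (F2) $O(q^2)$ times, with total failure probability at most $\delta/4$.

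*Algorithm 1 and settling.* These phases last $O(\kappa(q+\mathcal E+\log\bar X))$ steps. States and inputs have norm at most $\kappa^C\bar X$, so the total cost is at most $(d\iota)^Ca^{2n}\kappa^{C\mathcal E}$. At the end, $\|x_t\|\le\kappa^CW$.

*Exploration.* States and inputs now have norm at most $\kappa^C\sqrt{q\iota}$. The cost is at most $\kappa^Cq\iota T_2$, which is within the claimed bound. If the horizon ends by this point, the proof is complete because $J_*\ge0$. Assume therefore that exploration finishes, so that $T\ge T_2$.

Write $y_t=A_*x_{t-1}+B_*u_{t-1}$. The regressor $(x_t,\nu_t)$ is the sum of the predictable vector $(y_t,0)$ and the conditionally centered, isotropic vector $(\omega_t,\nu_t)$. Let $V$ be the Gram matrix of the regressors. Apply (F1) entrywise to the outer products of $(\omega_t,\nu_t)$ and to the cross terms, and drop the remaining positive semidefinite term. This gives
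$$V\succeq\big(T_2-\kappa^C(q\iota)^{3/2}\sqrt{T_2}\big)I\succeq\tfrac12T_2I$$
for large $C_2$. By (F2), again entrywise,
$$\Big\|\sum\omega_{t+1}(x_t,\nu_t)^\top\Big\|_F^2\le C\kappa^2\iota\,n(q+\operatorname{tr}V)\le\kappa^C\iota^2nqT_2.$$
The estimates of $A_*$ and $B_*$ therefore have squared Frobenius errors at most $\kappa^C\iota^2nq/T_2$, and (F3) applies.

Put $\bar R=R+B_*^\top P_*B_*\succeq I$. The standard cost identity is $J(\hat K)-J_*=\operatorname{tr}\big((\hat K-K_*)^\top\bar R(\hat K-K_*)\Sigma\big)$, where $\Sigma\succeq I$ is the stationary state covariance. Hence
$$\|\hat K-K_*\|_F^2\le\kappa^C\iota^2nq/T_2.\tag{9}$$

*Commitment.* For large $C_2$, (9) shows that (1) applies to $M=A_*+B_*\hat K$. Thus $\|x_t\|\le\kappa^C\sqrt{q\iota}$ throughout this phase.

By (F1), $\|\sum_{t\le T}\omega_t\omega_t^\top\|\le2T$. The matrix with columns $x_t$ is the sum of the free response and shifted copies of the noise matrix multiplied by powers of $M$. So (1) gives $\|\sum x_tx_t^\top\|\le\kappa^CT$ over this phase.

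The Riccati equation gives
$$c_t-J_*=x_t^\top P_*x_t-x_{t+1}^\top P_*x_{t+1}+\|\bar R^{1/2}(\hat K-K_*)x_t\|^2+\xi_{t+1},$$
where $\xi_t=2\omega_t^\top P_*y_t+\omega_t^\top P_*\omega_t-\operatorname{tr}P_*$. We sum the three parts separately.

- The telescoping terms contribute at most $\kappa^Cq\iota$.
- By (9), the squared terms contribute at most $\kappa^C\iota^2nqT/T_2\le\kappa^C\iota^2q\sqrt{nT}$.
- The $\xi_t$ are martingale differences with conditional subexponential norm at most $\kappa^C\sqrt{nq\iota}$. By (F1), they contribute at most $\kappa^C\iota^{3/2}\sqrt{nqT}$.

Adding the phases proves the theorem. ∎

## 6. Appendix

### 6.1 Technical lemmas

The first lemma says that a randomly perturbed block either captures the range of $B$ or has nearly full numerical rank.

**Lemma 3.** Let $Y=Y^0+B\mathcal G$ have $k\ge s$ columns, where $Y^0,B$ are fixed and $\mathcal G$ has independent $\mathcal N(0,\epsilon^2)$ entries. Let $\eta,\theta>0$. Except with probability at most $(2k^{3/2}\theta/(\epsilon\eta))^s$, at least one of the following holds:

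(i) $B=Y\Xi+E$ for some matrices with $\|\Xi\|\le\eta/\theta$ and $\|E\|\le\eta$;

(ii) $Y$ has at least $k-s+1$ singular values greater than $\theta$.

*Proof.* If $BB^\top\preceq ZZ^\top$, then $B$ equals $Z$ times a contraction. So (i) follows from
$$BB^\top\preceq\eta^2(I+\theta^{-2}YY^\top).\tag{10}$$

Suppose that both (10) and (ii) fail. Then $\|Yc\|\le\theta\|c\|$ on an $s$-dimensional subspace. In a basis matrix of this subspace, choose a set $S$ of $s$ rows with maximal absolute determinant. By Cramer's rule, for each $i\in S$ the subspace contains a vector $c_i$ that equals the $i$th coordinate vector on $S$ and has all entries in $[-1,1]$.

Inequality (10) also fails for the submatrix $Y_{S^c}$. Hence there is a vector $\xi$, chosen as a function of $Y_{S^c}$ alone, with
$$\|B^\top\xi\|>\eta,\qquad\|\xi\|\le1,\qquad\|Y_{S^c}^\top\xi\|\le\theta.$$
Each column $y_i$ with $i\in S$ then satisfies
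$$|\xi^\top y_i|\le\|Yc_i\|+\theta\|c_i\|\le2\theta\sqrt k.$$

Now fix $S$ and condition on a value of $Y_{S^c}$ for which (10) fails. The variables $\xi^\top y_i$, $i\in S$, are independent Gaussians with standard deviation greater than $\epsilon\eta$. All of them obey the last bound with probability at most $(2\theta\sqrt k/(\epsilon\eta))^s$. A union bound over at most $k^s$ sets finishes the proof. ∎

The second lemma gives excitation from barely more samples than unknowns. Its proof combines a net argument with the classical Szegő–Kolmogorov link between prediction error and logarithmic integrals.

**Lemma 4.** Let $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$, where $\Psi_j\in\mathbb R^{q\times p}$, $p\le q$, and $\sum\|\Psi_j\|\le D$ with $D\ge1$. For independent $\nu_t\sim\mathcal N(0,I_p)$, put $\zeta_t=\sum_{j\le t}\Psi_j\nu_{t-j}$. Suppose that $h\ge3$, $DN\le e^h$, $1\le H<N$, $0<r<\rho=e^{-2h/H}$, $\alpha\in(0,1)$, and
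$$\frac{\rho+r}{\rho-r}\cdot\frac{q+h}{N-H}\le1-\alpha.$$
With probability at least $1-2e^{-h^2/2}$, we have $\sum_{t<N}\|\nu_t\|^2\le4N^2$, and every $\xi$ in the unit ball of $\mathbb R^q$ satisfies
$$\sum_{t<N}(\xi^\top\zeta_t)^2\le e^{-2h}\quad\Longrightarrow\quad\max_{|z|\le r}\|\xi^\top\Psi(z)\|\le7DNe^{-\alpha h}.$$

*Proof.* Put $\theta=e^{-h}$. For fixed $\xi$ in the unit ball, let $f=\xi^\top\Psi$, and let $\Sigma_\xi$ be the covariance of $y=(\xi^\top\zeta_t)_{t<N}$. Write $\mathcal I_\xi=\frac12\log\det(I+\Sigma_\xi/\theta^2)$.

*Step 1: the determinant controls $f$.* Add independent standard Gaussians to the coordinates of $y/\theta$. The determinant is the product of the successive prediction variances of the resulting sequence. These variances are
$$\pi_t=\min\Big\{\sum_ic_i^2+\theta^{-2}\sum_{i\le t}\|(cf)_i\|^2:\ \deg c\le t,\ c(0)=1\Big\},$$
where $c$ is a real polynomial and subscripts denote Taylor coefficients. Truncating a minimizer shows that $1\le\pi_t\le\pi_{t+1}$. Hence $(N-H)\log\pi_H\le2\mathcal I_\xi$.

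Let $c$ attain $\pi_H$. Put $\varphi=\log(1+\|f\|^2/\theta^2)$, and let $\langle\cdot\rangle$ denote the mean over $|z|=\rho$. By Parseval's identity and Young's inequality,
$$\langle|c|^2e^\varphi\rangle\le\pi_H+\theta^{-2}\rho^{2H}D^2\sum_ic_i^2\le\pi_H(1+N^{-2}).$$
Since $\langle\log|c|\rangle\ge\log|c(0)|=0$, Jensen's inequality gives $\langle\varphi\rangle\le\log\pi_H+N^{-2}$.

The function $\varphi$ is nonnegative. It is subharmonic, being the logarithm of the squared norm of the analytic vector $(1,f/\theta)$. The Poisson kernel bound therefore gives, for $|z|\le r$,
$$\log\frac{\|f(z)\|}\theta\le\frac{\varphi(z)}2\le\frac{\rho+r}{\rho-r}\cdot\frac{\mathcal I_\xi+1}{N-H}.\tag{11}$$

*Step 2: a net argument.* The hypotheses give $p,h<N$. By Gaussian concentration, $(\sum_{t<N}\|\nu_t\|^2)^{1/2}\le\sqrt{Np}+h\le2N$ except with probability $e^{-h^2/2}$. On this event the map $\xi\mapsto y$ is $2DN$-Lipschitz.

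Put $\lambda=\log(6DN/\theta)\ge h$. The unit ball contains a $\theta/(2DN)$-net of at most $e^{q\lambda}$ points. At each point,
$$\Pr(\|y\|\le2\theta)\le e^2\,\mathbb E\,e^{-\|y\|^2/(2\theta^2)}=e^{2-\mathcal I_\xi}.$$
Thus, except with probability $e^{3-h\lambda}\le e^{-h^2/2}$, every net point with $\|y\|\le2\theta$ has $\mathcal I_\xi+1\le(q+h)\lambda$. For these points, (11) gives
$$\|f(z)\|\le\theta e^{(1-\alpha)\lambda}\le6DN\theta^\alpha\qquad(|z|\le r).$$
If $\xi$ has $\|y\|\le\theta$, its nearest net point is one of them. Passing from that point to $\xi$ changes $f(z)$ by at most $\theta$. ∎

### 6.2 Proof of Lemma 1

Set $\eta=\beta^{-5}$, $\epsilon=\beta^{-9}$ and $\theta=\beta^{-19}$. The hypotheses imply $s\le m$.

*Norms.* A standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+t$, except with probability $e^{-t^2/2}$. Take $t=2\beta$ and use $\operatorname{rank}B_*\le n$. We obtain
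$$\|B_*[F\ G]\|\le4\kappa\beta\epsilon\le\eta,\qquad\|[F\ G]\|\le\epsilon(\sqrt d+3\beta)\le\sqrt d,$$
except with probability $2e^{-2\beta^2}\le\beta^{-s}/2$.

*Capturing the physical actuators.* We run a block Arnoldi process. Start with $\Pi_0=I$ and $Y_1=B_*G$. At step $j$, consider the alternatives of Lemma 3 for $Y=Y_j$ and $B=\Pi_{j-1}B_*$.

- If (i) holds, stop.
- Otherwise, if (ii) holds, let $U_j$ consist of the top $m-j(s-1)$ left singular vectors of $Y_j$. Put $\Pi_j=\Pi_{j-1}-U_jU_j^\top$ and
$$Y_{j+1}=\Pi_jA_vU_j=\Pi_jA_*U_j+\Pi_jB_*(FU_j).$$

The blocks $U_1,\dots,U_j$ are mutually orthogonal and are determined by $G,FU_1,\dots,FU_{j-1}$. Given the latter, $FU_j$ has independent $\mathcal N(0,\epsilon^2)$ entries. So Lemma 3 applies conditionally at each step $j\le L$. The total failure probability is at most
$$L(2m^{3/2}\beta^{-5})^s\le L\beta^{-3s}\le\beta^{-s}/2.$$
Outside this event the process stops at some $j\le L$. Otherwise it would produce at least $L(m-L(s-1))>n$ orthonormal vectors.

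Let $\mathcal K_j(c)$ be the set of matrices $\sum_{i<j}A_v^iB_v\Xi_i$ with $\sum\|\Xi_i\|\le c$. We have $Y_1\in\mathcal K_1(1)$. Each $U_j$ equals $Y_j$ times a matrix of norm at most $1/\theta$, and
$$Y_{j+1}=A_vU_j-\sum_{i\le j}U_i(U_i^\top A_vU_j).$$
Since $1+L\|A_v\|\le\beta^2$, induction gives $Y_j\in\mathcal K_j(\beta^{21j-19})$ and $U_j\in\mathcal K_j(\beta^{21j})$.

At the stopping step, $B_*=\sum_{i<j}U_iU_i^\top B_*+Y_j\Xi+E$. Therefore
$$B':=B_*-E=\sum_{i<L}A_v^iB_v\Xi_i,\qquad\sum_i\|\Xi_i\|\le\beta^{21L},\qquad\|E\|\le\eta.\tag{12}$$

*Emulating the optimal gain.* The matrix $M'=A_v+B'K_*$ is within $\eta(1+\sqrt\kappa)\le\frac14\kappa^{-3/2}$ of $M_*$, so (1) applies to it.

Fix an initial state $x$. Let $(\bar x_t,\bar u_t)$ be the noise-free trajectory of $(A_v,B')$ with $\bar u_t=0$ for $t<L$ and $\bar u_t=K_*\bar x_t$ afterwards. By (1),
$$\|\bar x_t\|+\|\bar u_t\|\le\beta^{O(L)}e^{-4\mu t}\|x\|.$$

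Drive $(A_v,B_v)$ from $x$, without noise, by $v_t=\sum_{i<L}\Xi_i\bar u_{t+i}$. By (12), each $\bar u_j$ with $L\le j<t$ contributes exactly $A_v^{t-1-j}B'\bar u_j$ to $x_t$. Hence
$$x_t-\bar x_t=\sum_{j=t}^{t+L-2}\ \sum_{i=j-t+1}^{L-1}A_v^{\,t-1-j+i}B_v\Xi_i\bar u_j .$$
All powers here are below $L$, so $\|x_t\|+\|v_t\|\le\beta^{O(L)}e^{-4\mu t}\|x\|$.

The LQ problem for $(e^{2\mu}A_v,e^{2\mu}B_v)$ with identity costs thus has value at most $\beta^{O(L)}\|x\|^2$ from every $x$. Its optimal gain $K^\circ$, with $M^\circ=A_v+B_vK^\circ$, satisfies
$$\sum_{t\ge0}e^{4\mu t}\big(\|(M^\circ)^tx\|^2+\|K^\circ(M^\circ)^tx\|^2\big)\le\beta^{O(L)}\|x\|^2.$$
This gives $(A_v,B_v,K^\circ)\in\mathcal S_m(\beta^{C_0L})$. ∎

### 6.3 Proof of Lemma 2

For any gain $K'$, define
$$Z_{K'}(z)=(I-z(A+BK'))^{-1},\qquad\mathcal N_{K'}=zZ_{K'}B,\qquad\Phi_{K'}=\begin{pmatrix}\mathcal N_{K'}\\ I+K'\mathcal N_{K'}\end{pmatrix}.$$
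Write $Z^\circ,\mathcal N^\circ,\Phi^\circ$ when $K'=K^\circ$, and put $S_{K'}=I+(K^\circ-K')\mathcal N^\circ$. The identity $(I-z(A+BK'))\mathcal N^\circ=zBS_{K'}$ gives, wherever both sides are defined,
$$\Phi^\circ=\Phi_{K'}S_{K'}.\tag{13}$$

Let $\Delta=[A-\hat A\ \ B-\hat B]$ and $\hat Z=(I-z(\hat A+\hat B\hat K))^{-1}$. Both triples lie in $\mathcal S_p(\Gamma)$, and $\Gamma\ge4/\mu$. Thus $\|\Delta\|\le2\Gamma$, and on $|z|\le e^\mu$ the following functions are analytic and satisfy
$$\|Z^\circ\|,\|\hat Z\|\le\Gamma^2/2,\qquad\|\mathcal N^\circ\|\le\Gamma^3,\qquad\|\Delta\Phi^\circ\|\le\Gamma^6.\tag{14}$$

*Step 1: the trajectory.* Apply Lemma 4 with $q=n+p$ and $\Psi(z)=\Phi_K(z/\gamma)$. By (3) we may take $D=\bar\Gamma^4$, and (4) supplies the other hypotheses. The event of Lemma 4 involves only the probes. We work on that event, so the rest of the argument is deterministic.

With $\phi_t=(x_t,u_t)$, linearity and (3) give
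$$\gamma^{-t}\phi_t=\sigma\zeta_t+w_t,\qquad\|w_t\|\le2\bar\Gamma^2X,\qquad\|\zeta_t\|\le2N\bar\Gamma^4.$$
The same holds at $t=N$ on setting $\nu_N=0$. Since $e^h\ge(\bar\Gamma N)^{22}$, we get $\|\phi_t\|\le\gamma^N(e^{2h}-1)X$. This proves (a).

*Step 2: accuracy on a small disc.* The true triple is feasible in the fit, with residual norm at most $\sqrt NW$. Hence $(\sum_{t<N}\gamma^{-2t}\|\Delta\phi_t\|^2)^{1/2}\le2\sqrt NW$. By the choice of $\sigma$,
$$\Big(\sum_{t<N}\|\Delta\zeta_t\|^2\Big)^{1/2}\le\frac{\sqrt N\,(2W+4\Gamma\bar\Gamma^2X)}\sigma\le2\Gamma e^{-h}.$$

Lemma 4 therefore applies to $\xi=\Delta^\top v/(2\Gamma)$ for every real unit vector $v$. Splitting complex vectors into real and imaginary parts gives
$$\|\Delta\Phi_K(z)\|\le20\,\bar\Gamma^5Ne^{-\alpha h}\qquad(|z|\le r/\gamma).$$
By (14), $\|S_K\|\le\bar\Gamma^5$. Then (13) and (4) yield
$$\|\Delta\Phi^\circ(z)\|\le e^{-\alpha h/2}\qquad(|z|\le r/\gamma).\tag{15}$$

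*Step 3: accuracy on a larger disc.* Put $b=\mu+\log(\gamma/r)$, so that $\hat g/b=20\log\Gamma/(\alpha h)<1$. Apply Hadamard's three-circles theorem between the radii $e^{\mu-b}$ and $e^\mu$. With (14), (15) and the maximum principle, it gives
$$\|\Delta\Phi^\circ(z)\|\le\Gamma^6e^{-(\hat g/b)\alpha h/2}=\Gamma^{-4}\qquad(|z|\le e^{\mu-\hat g}).\tag{16}$$

*Step 4: the new closed loop.* Put $\tilde K=K^\circ-\hat K$ and $S=S_{\hat K}=I+\tilde K\mathcal N^\circ$. From $\mathcal N^\circ=z[A\ B]\Phi^\circ$ we obtain
$$\mathcal N^\circ=z\hat Z\hat BS+z\hat Z\Delta\Phi^\circ.$$
Substituting into the definition of $S$ gives
$$(I-z\tilde K\hat Z\hat B)\,S=I+z\tilde K\hat Z\Delta\Phi^\circ.$$
By (14), $\|z\tilde K\hat Z\|\le2\Gamma^3$. On the disc in (16), the last term therefore has norm at most $1/2$. So $S$ is invertible there, with $\|S^{-1}\|\le5\Gamma^4$.

The Woodbury identity now gives
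$$(I-z(A+B\hat K))^{-1}=Z^\circ-\mathcal N^\circ S^{-1}\tilde KZ^\circ.$$
The right side is analytic and has norm at most $\Gamma^{11}$ on $|z|\le e^{\mu-\hat g}$. Cauchy's estimate for its Taylor coefficients is (b). ∎
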